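\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Nreal}{N_{\mathrm{real}}}

\title{On a Short Proof of the Real Ratio Bound\\ in Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning often trains a policy on a mixture of real and imaginary data. Lai et al.\ (2021) study the choice of this mixture through a return bound for fitted value iteration. Their proof rests on Pollard's inequality, Haussler's covering bound, and the error propagation theorem of Munos and Szepesv\'ari. In this paper, we give a short proof that needs none of the three. First, we write the regression loss as an indicator averaged over a random threshold, so that counting replaces covering. Then we measure errors in a sequence of seminorms along which the Bellman operator contracts, so that error propagation becomes two scalar recursions. The result is the full theorem, for every $p\ge1$ and with the same leading coefficient. All constants are explicit, and the iteration term improves from $\gamma^{K/p}$ to $\gamma^K$.
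\end{abstract}

\section{Introduction}

Dyna-style algorithms learn from transitions of two kinds: those collected in the environment and those predicted by a model. The former are exact but expensive, while the latter are cheap but inaccurate. To understand how the proportion $\beta$ of real data should be scheduled, \citet{lai} analyze fitted value iteration (FVI) on such a mixture. Their main theorem \citep[Theorem 4.1]{lai} bounds the loss of the final policy by four terms, which account for approximation, estimation, model error, and the finite number of iterations.

Only one of these terms involves the model, and a union bound is enough to control it. The length of the proof comes from two other places. Firstly, the regression error is handled through covering numbers, which takes one theorem to introduce them \cite{pollard} and another to bound them \cite{haussler}. The outcome is an implicit condition on the sample size that must then be solved for the error. Secondly, regression errors are converted into policy loss by a theorem of \citet{ms}. Its proof develops pointwise upper and lower bounds in terms of products and resolvents of transition kernels, and normalizes them into a mixture of stochastic kernels before taking $p$-th powers.

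In this work, we replace both parts by direct arguments. For the first, $|z|^p$ is proportional to the probability that $|z|$ exceeds a suitable random threshold. Once the threshold is fixed, the function class has only polynomially many patterns on the sample, and one exponential moment gives the error in closed form. For the second, let $\|f\|_{(m)}$ be the largest $L^p$ norm of $f$ under a distribution reachable in $m$ steps. The Bellman operator satisfies
\[
\|Bf-Bg\|_{(m)}\le\gamma\|f-g\|_{(m+1)},
\]
and with this inequality the textbook argument for the supremum norm applies almost unchanged. Beyond the Bellman equations and elementary inequalities, the only earlier result we use is Sauer's lemma, and we include its short proof.

\section{Related Work}

Analyses of error propagation follow three main routes. (i) Supremum-norm analyses \cite{singh,bt} use only contraction, but they require uniform error bounds, which regression does not provide. (ii) Pointwise analyses \cite{munos,ms,farahmand} yield $L^p$ bounds under discounted concentrability. This is the route behind \citet{lai}, and it remains in use in recent work \cite{haussmann}. (iii) \citet{chen} give a simplified analysis of fitted Q-iteration by a recursion over all reachable distributions, appending an auxiliary policy at each step.

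The third route is the simplest we know and the closest to ours, and we borrow its idea of appending a policy. It does not give the theorem considered here, for two reasons. (1) It assumes one density bound for all time steps, whereas the theorem allows the bound to grow with time. (2) It treats finite classes and the squared loss, whereas the theorem allows finite pseudo-dimension and any $p\ge1$. Our seminorms retain the time index, and the same contraction inequality then controls both the iterates and the greedy policy. No separate performance difference lemma is needed.

As for the regression step, symmetrization followed by counting is due to \citet{vc}. The reduction of real-valued losses to level sets is also classical \cite{vapnik}, and \citet{baraud} treats the levels one at a time to avoid entropy bounds, as we do. We keep the comparison of empirical risks from \citet{ms} and the union bound on model errors from \citet{lai}. Our contribution is the short, complete proof obtained from these ideas.

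\section{Preliminaries}

We recall the setting of \citet{lai}, mostly in their notation.

\subsection{Reinforcement Learning}

Consider a Markov decision process with states in a Euclidean space, a finite action set $\A$, deterministic dynamics $s'=T(s,a)$, known rewards $|r(s,a)|\le r_{\max}$, and discount $\gamma\in(0,1)$. Put $\Vmax=r_{\max}/(1-\gamma)$. For a policy $\pi$ mapping states to actions, define
\[
B_\pi f(s)=r(s,\pi(s))+\gamma f(T(s,\pi(s))),\qquad
Bf(s)=\max_{a\in\A}\{r(s,a)+\gamma f(T(s,a))\}.
\]
The value $V^\pi$ and the optimal value $V^*$ are bounded by $\Vmax$ and satisfy $B_\pi V^\pi=V^\pi$ and $BV^*=V^*$. If $|f|\le\Vmax$, then $|Bf|\le\Vmax$. A policy $\pi$ is \emph{greedy} for $f$ if $B_\pi f=Bf$.

Fix $p\ge1$, a sampling distribution $\mu$, and an evaluation distribution $\rho$. Write $\|f\|_{p,\nu}=(\int|f|^p\,d\nu)^{1/p}$. Let $\mathcal R_m$ be the set of state distributions obtained from $\rho$ by applying any $m$ policies in turn, one step each. In particular, $\mathcal R_0=\{\rho\}$.

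\begin{assumption}\label{as:conc}
(Discounted-average concentrability) For $m\ge1$, let $c(m)$ be the least constant such that $\nu\le c(m)\mu$ for all $\nu\in\mathcal R_m$. We assume
\[
C_{\rho,\mu}:=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty .
\]
\end{assumption}

\subsection{Fitted Value Iteration on Mixed Data}

Let $\F$ be a class of functions bounded by $\Vmax$. Its inherent Bellman error is
\[
d_{p,\mu}(B\F,\F)=\sup_{V\in\F}\inf_{f\in\F}\|f-BV\|_{p,\mu}.
\]
Its \emph{pseudo-dimension} $D$ is the largest $n$ for which there are states $x_j$ and numbers $y_j$ such that the vectors $(\mathbf 1[f(x_j)>y_j])_{j\le n}$, $f\in\F$, exhaust $\{0,1\}^n$.

The \emph{$\beta$-mixture sampling-based FVI} algorithm, with $\beta\in(0,1]$, starts from $V_0\in\F$. Iteration $k=0,\dots,K-1$ draws fresh i.i.d.\ states $s_1,\dots,s_N\sim\mu$ and queries a successor $\hat s_{i,a}$ for each pair $(s_i,a)$. A query is answered by the environment with probability $\beta$ and by the model otherwise. The update is
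\[
\hat V_k(s_i)=\max_{a\in\A}\{r(s_i,a)+\gamma V_k(\hat s_{i,a})\},\qquad
V_{k+1}\in\operatorname*{argmin}_{f\in\F}\|f-\hat V_k\|_N ,
\]
where $\|h\|_N=(\frac1N\sum_i|h(s_i)|^p)^{1/p}$ is the norm of the vector of $N$ sample values. An iteration uses $\Nreal=N|\A|\beta$ real transitions on average.

\begin{assumption}\label{as:model}
(Model error) Each $V_k$ is $K_V$-Lipschitz. Given that a query is answered by the model, its error $\|\hat s_{i,a}-T(s_i,a)\|_2$ is half-normal with scale $\sigma>0$. That is, it exceeds $\sigma x$ with probability $2(1-\Phi(x))$ for every $x\ge0$, where $\Phi$ is the standard normal distribution function.
\end{assumption}

Known rewards, the bound on $\F$, and fresh states are all used in the proof of \citet{lai}, the last when it holds $BV_k$ fixed in a concentration inequality. Appendix~\ref{app:reuse} treats reused states as well. As usual, we take the policies, the minimizers, and the suprema over $\F$ to be measurable.

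\section{Analysis of the Return Bound}

Fix $\delta\in(0,1)$. The estimation error and the model error will be measured by
\begin{equation}\label{eq:par}
\lambda=\sqrt{\frac2N\Big(2D\log(2N+1)+\log\frac{4K}{\delta}\Big)},\qquad
q=\Phi^{-1}\Big(1-\frac{\delta}{8KN|\A|(1-\beta)}\Big).
\end{equation}
Throughout, this quantile is read as $0$ when $\beta=1$ or its argument is at most $1/2$. This occurs only when the model is unlikely to be queried at all. We first consider one regression step.

\begin{lemma}\label{lem:single}
(Regression Error Bound) Suppose that $D<\infty$ and Assumption~\ref{as:model} holds. For each $k<K$, with probability at least $1-\delta/K$,
\[
\|V_{k+1}-BV_k\|_{p,\mu}\le d_{p,\mu}(B\F,\F)+4\Vmax\lambda^{1/p}+2\gamma K_V\sigma q .
\]
\end{lemma}
\begin{proof}
See \emph{Appendix~\ref{app:single}}.
\end{proof}

The next lemma turns such bounds into a bound on the policy loss. It is deterministic and does not depend on how the iterates were produced.

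\begin{lemma}\label{lem:prop}
(Error Propagation Bound) Suppose that Assumption~\ref{as:conc} holds. Let $V_0,\dots,V_K$ be bounded by $\Vmax$, with $\|V_{k+1}-BV_k\|_{p,\mu}\le\epsilon$ for all $k<K$. If $\pi_K$ is greedy for $V_K$, then
\[
\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2\gamma}{(1-\gamma)^2}C_{\rho,\mu}^{1/p}\,\epsilon+\frac{4\gamma^{K+1}\Vmax}{1-\gamma}.
\]
\end{lemma}
\begin{proof}
See \emph{Appendix~\ref{app:prop}}.
\end{proof}

Together, the two lemmas give the main result.

\begin{theorem}\label{thm:main}
(Return Bound for Mixed Data) Suppose that $D<\infty$ and Assumptions~\ref{as:conc} and~\ref{as:model} hold, and let $\pi_K$ be greedy for $V_K$. With probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\|V^*-V^{\pi_K}\|_{p,\rho}\le
\frac{2\gamma\,C_{\rho,\mu}^{1/p}}{(1-\gamma)^2}
\Big(d_{p,\mu}(B\F,\F)+4\Vmax\lambda^{1/p}+2\gamma K_V\sigma q\Big)
+\frac{4\gamma^{K+1}\Vmax}{1-\gamma}.
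\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:source}
\begin{aligned}
\|V^*-V^{\pi_K}\|_{p,\rho}\le{}&\frac{2\gamma}{(1-\gamma)^2}C_{\rho,\mu}^{1/p}d_{p,\mu}(B\F,\F)
+O\bigg(\Big(\frac{\beta|\A|}{\Nreal}\Big(\log\frac{\Nreal}{\beta|\A|}+\log\frac K\delta\Big)\Big)^{\frac1{2p}}\bigg)\\
&+O\bigg(\Phi^{-1}\Big(1-\frac{\beta\delta}{8K\Nreal(1-\beta)}\Big)\sigma\bigg)+O\big(\gamma^{K/p}\Vmax\big),
\end{aligned}
\end{equation}
where the implied constants depend only on $p,D,\gamma,\Vmax,K_V$, and $C_{\rho,\mu}$.
\end{theorem}
\begin{proof}
See \emph{Appendix~\ref{app:main}}.
\end{proof}

\noindent\textbf{Remark.} Inequality~\eqref{eq:source} is Theorem 4.1 of \citet{lai}. The explicit form~\eqref{eq:explicit} displays the trade-off behind their schedule. For fixed $\Nreal$, a larger $\beta$ means fewer sampled states, which increases $\lambda$, and fewer model queries, which decreases $q$. The proof uses no independence among the model errors, so a single learned model may answer all the queries.

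\section{Conclusion}

In this paper, we have given a self-contained proof of the return bound for FVI on mixed real and imaginary data. A random threshold reduces the regression step to counting, and one contraction inequality reduces error propagation to scalar recursions. The resulting bound has explicit constants and implies the original one under the same assumptions.

\appendix

\section{Proofs}

\subsection{Regression Error}\label{app:single}

A set $H\subseteq\{0,1\}^n$ \emph{shatters} a set of coordinates if it realizes every pattern on them.

\begin{lemma}\label{lem:sauer}
(\citet{sauer}) If $H\subseteq\{0,1\}^n$ shatters no set of $D+1$ coordinates, then $|H|\le(n+1)^D$.
\end{lemma}
\begin{proof}
If $n=0$ or $D=0$, then $|H|\le1$. Otherwise delete the last coordinate. Let $H'$ be the set of resulting vectors and $H''$ the set of those that arise twice. The set $H''$ shatters no $D$ coordinates, since $H$ would shatter them together with the last one. By induction on $n$, $|H|=|H'|+|H''|\le n^D+n^{D-1}\le(n+1)^D$.
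\end{proof}

\begin{lemma}\label{lem:dev}
(Norm Comparison) Fix a function $g$ bounded by $\Vmax$. With probability at least $1-\delta/(2K)$ over i.i.d.\ $s_1,\dots,s_N\sim\mu$,
\begin{equation}\label{eq:dev}
\big|\,\|f-g\|_N-\|f-g\|_{p,\mu}\big|\le2\Vmax\lambda^{1/p}\qquad\text{for all }f\in\F.
\end{equation}
\end{lemma}
\begin{proof}
Let $b=2\Vmax$ and $Z=b^{-p}\sup_{f\in\F}\big|\,\|f-g\|_N^p-\|f-g\|_{p,\mu}^p\big|$. Since $|x-y|^p\le|x^p-y^p|$ for $x,y\ge0$, it suffices to bound $\Prob(Z>\lambda)$.

Draw an independent threshold $t\in[0,b]$ with $\Prob(t\le u)=(u/b)^p$. Then
\[
I_f(s):=\mathbf 1\big[f(s)-g(s)\notin(-t,t]\big]
\qquad\text{satisfies}\qquad
\E_t I_f(s)=b^{-p}|f(s)-g(s)|^p .
\]
Let $x_1,\dots,x_N$ be an independent copy of the sample, and put $\Delta_i(f)=I_f(s_i)-I_f(x_i)$. Thus $NZ=\sup_f|\E_{t,x}\sum_i\Delta_i(f)|$. Exchanging $s_i$ with $x_i$ preserves the joint law and negates $\Delta_i$. Hence, with independent uniform signs $\xi_i$, Jensen's inequality gives
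\begin{equation}\label{eq:sym}
\E\, e^{\lambda NZ}\le\E\sup_{f}e^{\lambda|\sum_i\Delta_i(f)|}=\E\sup_{f}e^{\lambda|\sum_i\xi_i\Delta_i(f)|}.
\end{equation}

Condition on $t$ and the $2N$ states. The indicator $I_f$ is determined by the two tests $f>g+t$ and $f>g-t$. By Lemma~\ref{lem:sauer}, each test has at most $(2N+1)^D$ patterns on these states as $f$ varies. So the supremum in~\eqref{eq:sym} ranges over at most $(2N+1)^{2D}$ vectors $\Delta\in\{-1,0,1\}^N$. For each of them,
\[
\E_\xi\, e^{\lambda|\sum_i\xi_i\Delta_i|}\le2(\cosh\lambda)^N\le2e^{N\lambda^2/2}.
\]
Bounding the supremum by a sum and using Markov's inequality, we obtain
\[
\Prob(Z>\lambda)\le e^{-N\lambda^2}\,\E\, e^{\lambda NZ}\le2(2N+1)^{2D}e^{-N\lambda^2/2}=\frac{\delta}{2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Put $g=BV_k$ and $\zeta=\gamma K_V\sigma q$. Real transitions are exact, so the probability that some query in iteration $k$ has error above $\sigma q$ is at most
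\[
N|\A|\cdot2(1-\beta)(1-\Phi(q))\le\frac{\delta}{4K}.
\]
Outside this event, the Lipschitz property gives $|\hat V_k(s_i)-g(s_i)|\le\zeta$ for all $i$. As $V_{k+1}$ minimizes the empirical loss, every $f\in\F$ then satisfies
\[
\|V_{k+1}-g\|_N\le\|V_{k+1}-\hat V_k\|_N+\zeta\le\|f-\hat V_k\|_N+\zeta\le\|f-g\|_N+2\zeta .
\]
The states are independent of $V_k$, so~\eqref{eq:dev} fails with probability at most $\delta/(2K)$. Applying it at both ends of this chain yields
\[
\|V_{k+1}-g\|_{p,\mu}\le\|f-g\|_{p,\mu}+4\Vmax\lambda^{1/p}+2\zeta .
\]
It remains to take the infimum over $f\in\F$.
\end{proof}

\subsection{Error Propagation}\label{app:prop}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
For bounded $f$, define the seminorms
\[
\|f\|_{(m)}=\sup_{\nu\in\mathcal R_m}\|f\|_{p,\nu}\le\sup|f| .
\]
Then $\|f\|_{(0)}=\|f\|_{p,\rho}$, and $\|f\|_{(m)}\le c(m)^{1/p}\|f\|_{p,\mu}$ for $m\ge1$. If $L$ is $B$ or any $B_\pi$, then
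\begin{equation}\label{eq:shift}
\|Lf-Lg\|_{(m)}\le\gamma\|f-g\|_{(m+1)} .
\end{equation}
Indeed, $|Lf-Lg|(s)\le\gamma\max_a|f-g|(T(s,a))$. Choosing the first maximizing action at each state defines a policy, and one step of this policy maps $\mathcal R_m$ into $\mathcal R_{m+1}$.

\emph{The iterates.} Write $V^*-V_{k+1}=(BV^*-BV_k)+(BV_k-V_{k+1})$. For $m\ge1$, \eqref{eq:shift} gives
\[
\|V^*-V_{k+1}\|_{(m)}\le\gamma\|V^*-V_k\|_{(m+1)}+c(m)^{1/p}\epsilon .
\]
Applying this $K$ times, we get
\begin{equation}\label{eq:iter}
\|V^*-V_K\|_{(m)}\le\epsilon\sum_{j=0}^{K-1}\gamma^jc(m+j)^{1/p}+2\gamma^K\Vmax .
\end{equation}

\emph{The greedy policy.} Let $\pi=\pi_K$. Since $BV_K=B_\pi V_K$,
\[
V^*-V^\pi=(BV^*-BV_K)+(B_\pi V_K-B_\pi V^*)+(B_\pi V^*-B_\pi V^\pi).
\]
For $m\ge0$, \eqref{eq:shift} therefore gives
\[
\|V^*-V^\pi\|_{(m)}\le2\gamma\|V^*-V_K\|_{(m+1)}+\gamma\|V^*-V^\pi\|_{(m+1)} .
\]
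Iterate from $m=0$. The remainder after $n$ steps is at most $2\gamma^n\Vmax$, which tends to zero. Together with~\eqref{eq:iter}, this yields
\[
\|V^*-V^\pi\|_{p,\rho}\le2\sum_{m\ge1}\gamma^m\|V^*-V_K\|_{(m)}
\le2\epsilon\sum_{n\ge1}n\gamma^nc(n)^{1/p}+\frac{4\gamma^{K+1}\Vmax}{1-\gamma},
\]
because $n=m+j$ has $n$ solutions with $m\ge1$ and $j\ge0$. The weights $(1-\gamma)^2n\gamma^{n-1}$ sum to one. By concavity of $x^{1/p}$, the last sum is thus at most $\gamma(1-\gamma)^{-2}C_{\rho,\mu}^{1/p}$.
\end{proof}

\subsection{Return Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the bound of Lemma~\ref{lem:single} holds for all $k<K$. Lemma~\ref{lem:prop} then gives~\eqref{eq:explicit}.

If $NK\ge2$, both logarithms in $\lambda$ are at most $3\log(NK/\delta)$. Substituting $N=\Nreal/(\beta|\A|)$ and using $\gamma^K\le\gamma^{K/p}$ gives~\eqref{eq:source}. If $N=K=1$, the last term of~\eqref{eq:source} already covers the trivial bound $2\Vmax$.
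\end{proof}

\section{Sample Reuse}\label{app:reuse}

This appendix is not needed for Theorem~\ref{thm:main}. Suppose that one sample $s_1,\dots,s_N$ serves all iterations. We show that~\eqref{eq:explicit} still holds after $2N+1$ in~\eqref{eq:par} is replaced by $(2N+1)(2N|\A|+1)$. Fresh states were used only to hold $g=BV_k$ fixed, so it suffices to prove~\eqref{eq:dev} simultaneously for all $g=BV$ with $V\in\F$.

Replace $t$ by a random pair $u\le v$ in $[-\Vmax,\Vmax]$. For $p>1$, give it the density $p(p-1)(v-u)^{p-2}/b^p$. For $p=1$, take $u=v$ uniform. Integration gives $\Prob(x\le u\le v<y)=((y-x)/b)^p$ for $-\Vmax\le x\le y\le\Vmax$. Hence
\[
I_{f,g}(s)=\mathbf 1\big[\min\{f(s),g(s)\}\le u\ \text{ and }\ v<\max\{f(s),g(s)\}\big]
\]
has mean $b^{-p}|f(s)-g(s)|^p$. It is determined by the four tests $f>u$, $f>v$, $g>u$, and $g>v$. Moreover, $BV(s)>u$ exactly when $V(T(s,a))>(u-r(s,a))/\gamma$ for some $a$, and likewise for $v$. By Lemma~\ref{lem:sauer}, the indicators $I_{f,g}$ have at most $(2N+1)^{2D}(2N|\A|+1)^{2D}$ patterns on $2N$ states. The proof of Lemma~\ref{lem:dev} now applies with this count and with suprema over the pairs $(f,V)$.

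\end{document}
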